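\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tsf}{\mathsf{T}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\sk}{{\ast}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Nine accelerometers are necessary and sufficient for drift-free estimation of a rigid body's acceleration field, with application to measuring angular velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
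We determine how many single-axis accelerometers are needed to estimate the acceleration field and the angular velocity of a rigid body with an error that does not grow in time. With eight or fewer sensors, every estimator drifts, for every placement of the sensors. With nine, almost every placement admits a drift-free estimator. We also find the optimal accuracy. For bounded angular velocity and angular acceleration, and measurement errors of size $\eps$, the best drift-free arrays of nine or ten sensors recover the field to order $\eps^{1/3}$ and the angular velocity, up to sign, to order $\eps^{1/4}$. With eleven or more sensors these orders become $\eps$ and $\eps^{1/2}$. The proofs rest on a dichotomy valid for all arrays: either two motions with different fields give identical readings, or a H\"older error bound holds uniformly in time. The classical nine-accelerometer arrays drift. We show that tilting six sensors of the 3-2-2-2 array makes it drift-free, with the optimal exponents.
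\end{abstract}

\section{Introduction}

The acceleration of a rigid body is an affine function of position. In a frame attached to the body, the particle at $r$ has acceleration
\begin{equation}\label{eq:field}
a+w'\times r+w\times(w\times r),
\end{equation}
where $a$ is the acceleration of the origin and $w$ is the angular velocity. Recovering this field, and with it $w$, from accelerometers alone has been studied since the 1960s~\cite{Schuler}, mainly for inertial navigation and impact biomechanics. The chief obstacle is drift: small measurement errors accumulate when the angular acceleration is integrated.

The question we address is the following. Which arrays of single-axis accelerometers allow the field \eqref{eq:field} to be estimated for arbitrarily long times, with an error that is small whenever the measurement errors are small? How small can that error be made?

Our main contribution is a characterization of these arrays (Theorem~\ref{thm:dichotomy}), together with the least number of sensors and the optimal error exponents for each number (Theorem~\ref{thm:count}). For measurement errors of size $\eps$, the best worst-case errors among drift-free arrays have the following orders.
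\begin{center}
\begin{tabular}{lcc}
\hline
Number of sensors & Acceleration field & Angular velocity, up to sign\\
\hline
at most $8$ & \multicolumn{2}{c}{no array is drift-free}\\
$9$ or $10$ & $\eps^{1/3}$ & $\eps^{1/4}$\\
$11$ or more & $\eps$ & $\eps^{1/2}$\\
\hline
\end{tabular}
\end{center}
The lower bounds hold for all estimators, including those that know the initial angular velocity and the entire future of the data. The upper bounds are attained by Algorithm~\ref{algo}, which uses only a recent window of data. That algorithm also recovers the sign of $w$, unless the rotation is nearly steady.

Several sensor counts appear in earlier work. Six sensors give a differential equation for $w$~\cite{Chen,TanPark}. The nine sensors of the 3-2-2-2 array give $w'$ algebraically~\cite{Padgaonkar}. Genin et al.~\cite{Genin} give nine as the least number that determines the angular velocity uniquely, whereas Zappa et al.~\cite{Zappa} conclude that twelve are needed to avoid singularities. These counts concern the solvability of the noise-free equations. For noisy data, redundant sensors have been combined with Kalman filters~\cite{Park,Maynard}, and Skog et al.~\cite{Skog} derive Cram\'er--Rao bounds at a single instant. To our knowledge, it was not known whether seven or eight sensors can be drift-free, and no error bound uniform in time and over all bounded motions was known for nine or ten. Our threshold of nine has a different origin from the classical one. Indeed, both the 3-2-2-2 array and any three triaxial sensors drift (\S\ref{sec:examples}), and no array of ten sensors determines every field from the readings at one instant.

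We borrow several ideas. The substitution $u=w-\hat w$, $v=w+\hat w$ is standard in real phase retrieval~\cite{Balan,WangXu}. Our count $11=6+5$ reflects the known fact that five quadratic measurements are needed to determine every vector of $\R^3$ up to sign~\cite{WangXu}. We also use Lie derivatives as in nonlinear observability~\cite{Hermann}, the stabilization of the ideals that they generate~\cite{Novikov}, moving-horizon estimation~\cite{Michalska}, and the two-point lower bounds of optimal recovery~\cite{Micchelli}.

The results are stated in \S\ref{sec:main} and proved in \S\ref{sec:proofs}, with two lemmas deferred to Appendix~\ref{sec:appendix}. The algorithm and some examples are in \S\ref{sec:algo}. An optimal nine-sensor array is analyzed in \S\ref{sec:design}, and \S\ref{sec:remarks} contains concluding remarks.

\subsection{Motivating application}

Estimates of brain strain during an impact take the acceleration field of the skull as their input. The AO-algorithm~\cite{Rahaman} computes this field from four triaxial accelerometers and obtains $w$ by integration. The $\sqrt{\rm AO}$-algorithm~\cite{Wan22} instead extracts $w$ from the centripetal term of \eqref{eq:field}; see also~\cite{Cardou}. Wan, Grossman-Ponemon and Kesari~\cite{Wan25} solved the matrix approximation problem that makes this extraction possible for noisy data. In their experiments the error of the integrated estimate grew with time, while that of the $\sqrt{\rm AO}$ estimate stayed bounded.

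That observation is the starting point of this paper. The $\sqrt{\rm AO}$-algorithm spends twelve channels so as to measure the whole centripetal matrix at each instant. We find out how much of that matrix has to be measured for the error to remain small, and what is lost in accuracy by measuring less.

\section{Preliminaries and main results}\label{sec:main}

\subsection{Definitions and notation}

All quantities are non-dimensional, and $|\cdot|$ is the Euclidean or Frobenius norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the array, but not on the motion, the time, or the size of the measurement errors.

\paragraph{Matrices:}
Let $\mathcal M_3$ and $\mathcal S_3$ be the spaces of real and of real symmetric $3\times3$ matrices. For $z\in\R^3$, let $\sk z$ be the skew-symmetric matrix with $(\sk z)r=z\times r$. Put
\[
u\odot v=\tfrac12(uv^\Tsf+vu^\Tsf),\qquad S(u,v)=u\odot v-\ip{u,v}I .
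\]
Then $(\sk w)^2=S(w,w)$, and $S(u,v)=0$ only if $u=0$ or $v=0$.

\paragraph{Motions:}
A \emph{motion} is a pair $(a,w)$ of $\R^3$-valued functions of time, with $a$ continuous and $w$ continuously differentiable. Every such pair is realized by a rigid body; gravity is absorbed into $a$. The \emph{field} of the motion is
\[
F=\bigl(a,\ \sk w'+S(w,w)\bigr)\in\R^3\times\mathcal M_3 .
\]
For two motions $(a,w)$ and $(\hat a,\hat w)$ we write $b=a-\hat a$, $u=w-\hat w$ and $v=w+\hat w$, so that
\begin{equation}\label{eq:diff}
F-\hat F=\bigl(b,\ \sk u'+S(u,v)\bigr).
\end{equation}
Conversely, a triple $(b,u,v)$ defines the two motions $(b,(v+u)/2)$ and $(0,(v-u)/2)$.

\paragraph{Arrays:}
An \emph{array} of $m$ sensors is a list of positions and sensing directions $(r_\ell,d_\ell)\in\R^3\times\R^3$, $\ell=1,\dots,m$. The length of $d_\ell$ is merely a gain. The \emph{readings} of a motion are $LF(t)$, where
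\[
L(b,X)=\bigl(\ip{d_\ell,b+Xr_\ell}\bigr)_{\ell=1}^m .
\]
``Almost every array'' refers to Lebesgue measure on $\R^{6m}$.

Following~\cite{TanPark}, we call the array \emph{feasible} if $(b,z)\mapsto L(b,\sk z)$ is injective. In that case we fix a linear isomorphism $\Pi:\R^m\to\R^3\times\R^3\times\R^{m-6}$ with $\Pi L(b,\sk z)=(b,z,0)$. Then
\begin{equation}\label{eq:normal}
\Pi L\bigl(b,\sk z+S(u,v)\bigr)=\bigl(b-p(u,v),\ z-q(u,v),\ h(u,v)\bigr)
\end{equation}
for certain symmetric bilinear maps $p$, $q$ and $h$. We also regard these as linear functions of $u\odot v\in\mathcal S_3$. Let $H(u)$ be the matrix of $v\mapsto h(u,v)$.

\begin{definition}
An array is \emph{ambiguous} if, on some interval, two real-analytic motions have identical readings but different fields. It is \emph{regular} if it is feasible and $\rank H(u)\ge2$ for all $u\ne0$. Its \emph{contact order} $k$ is the supremum of the integers $j\ge0$ for which there are two real-analytic motions near $t=0$, with $w(0)\neq\pm\hat w(0)$, whose readings differ by $O(t^j)$.
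\end{definition}

These notions depend only on $\ker L$. An infeasible array is ambiguous: if $L(b,\sk z)=0$ with $(b,z)\ne0$, take the motions $\pm(b,tz)$. For a feasible array, equal readings at a time when $u=0$ or $v=0$ imply equal fields at that time. Hence a feasible ambiguous array has two analytic motions with identical readings and $u,v\ne0$, and so $k=\infty$.

\paragraph{Worst-case errors:}
A motion on $[0,\infty)$ is \emph{admissible} if $w(0)=0$ and $|w|,|w'|\le1$. An \emph{$\eps$-record} of it is a continuous function $y$ with $|y(t)-LF(t)|\le\eps$ for all $t$. For $T\ge2$ define
\[
E(\eps,T)=\inf_{\mathcal F}\,\sup\,|\mathcal F(y)-F(T)|,\qquad
E_\pm(\eps,T)=\inf_{\mathcal W}\,\sup\,\min_\pm|\mathcal W(y)\pm w(T)| .
\]
The suprema are over admissible motions and their $\eps$-records. The infima are over all functions of the record. The array is \emph{drift-free} if $\sup_{T\ge2}E(\eps,T)\to0$ as $\eps\to0$. We measure the unsteadiness of a motion by
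\[
\Omega=\max_{s,t\in[T-1,T]}|w(s)-w(t)| .
\]

\subsection{Drift-free arrays and their accuracy}

\begin{definition}[Window estimate]\label{def:window}
Let the array be feasible, and write $\Pi y=(y_1,y_2,y_3)$. Among the solutions of
\begin{equation}\label{eq:ode}
\hat w'=y_2+q(\hat w,\hat w)
\end{equation}
on $[T-1,T]$ that satisfy $|\hat w|\le2$, choose one that minimizes $\max_{[T-1,T]}|h(\hat w,\hat w)-y_3|$. Put $\hat a=y_1+p(\hat w,\hat w)$. The motion $(\hat a,\hat w)$, with field $\hat F$, is the \emph{window estimate}.
\end{definition}

\begin{theorem}\label{thm:dichotomy}
For any array, the following hold for all sufficiently small $\eps>0$ and all $T\ge2$.
\begin{enumerate}
\item[(i)] If the array is ambiguous, then $E(\eps,T)\ge c\min(1,\eps T)$. Moreover, there are two admissible motions, both with $\Omega\ge c$, that share an $\eps$-record and whose angular velocities at time $T$ differ by at least $c\min(1,\eps T)$.
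\item[(ii)] If the array is not ambiguous, then it is drift-free. More precisely, there is $\kappa\ge1$, depending only on the array, such that the window estimate from any $\eps$-record of an admissible motion exists and satisfies
\begin{equation}\label{eq:upper}
\begin{gathered}
|\hat F(T)-F(T)|\le C\eps^{1/\kappa},\qquad
\min_\pm|\hat w(T)\pm w(T)|\le C\eps^{1/(\kappa+1)},\\
\Omega^\kappa\,|\hat w(T)-w(T)|\le C\eps .
\end{gathered}
\end{equation}
If the array is regular and $k<\infty$, then one can take $\kappa=2k+1$.
\item[(iii)] Fix an integer $j$ with $0\le j\le k$. Then for $T\ge1/\eps$,
\[
E(\eps,T)\ge c\,\eps^{1/(2j+1)},\qquad E_\pm(\eps,T)\ge c\,\eps^{1/(2j+2)} .
\]
\end{enumerate}
\end{theorem}

Thus, for a regular array of finite contact order, the optimal long-time errors have exactly the orders $\eps^{1/(2k+1)}$ and $\eps^{1/(2k+2)}$. The last bound in \eqref{eq:upper} says that when $\Omega$ is bounded below, the signed angular velocity is recovered with error $O(\eps)$.

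\begin{definition}[Tilted array]
Let $e_1,e_2,e_3$ be the standard basis. The array $\mathcal T_\mu$ has three sensors at the origin, with directions $e_1,e_2,e_3$. For each ordered pair $i\ne j$ it has one more sensor at the point $e_i$, with direction $e_j+\mu e_i$.
\end{definition}

The array $\mathcal T_0$ is the 3-2-2-2 array of~\cite{Padgaonkar}.

\begin{theorem}\label{thm:count}\hfill
\begin{enumerate}
\item[(i)] Every array with $m\le8$ is ambiguous.
\item[(ii)] Every feasible array with $m\le10$ has $k\ge1$.
\item[(iii)] Almost every array with $m\ge9$ is regular, with $k\in\{1,2\}$ if $m=9$, $k=1$ if $m=10$, and $k=0$ if $m\ge11$.
\item[(iv)] For $0<\mu<1/2$, the nine-sensor array $\mathcal T_\mu$ is regular and has $k=1$.
\end{enumerate}
\end{theorem}

The two theorems together give the table in the Introduction.

\section{Proofs}\label{sec:proofs}

\subsection{Supporting results}

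Let the array be feasible. By \eqref{eq:diff} and \eqref{eq:normal}, two motions have identical readings exactly when
\[
b=p(u,v),\qquad u'=q(u,v),\qquad h(u,v)=0 .
\]
When $u\neq0$, the direction $x=u/|u|$ then moves on the unit sphere $\Sph$ according to $x'=f(x,v)$, where
\[
f(x,v)=q(x,v)-\ip{x,q(x,v)}\,x .
\]

If $m<8$, we append zero rows to $H$ so that it has two rows. To each pair of rows of $H$ we associate the polynomial maps
\[
\nu(x)=\text{the cross product of these two rows of }H(x),\qquad G(x)=H(x)\nu(x),\qquad Y(x)=f(x,\nu(x)).
\]
The vector field $Y$ is tangent to $\Sph$. Let $\Phi_s$ be its flow there, and let $Y^nG$ be the $n$th Lie derivative of $G$ along $Y$. For $N\ge0$ define
\[
\eta_N(x)=\max_{\text{pairs of rows}}\ \min\Bigl(1,\ |\nu(x)|,\ \sum_{n=0}^N|Y^nG(x)|\Bigr),\qquad
\Sigma=\{x\in\Sph:\rank H(x)\le1\}.
\]
We set $\dist(x,\Sigma)=1$ if $\Sigma$ is empty. The next two lemmas are proved in Appendix~\ref{sec:appendix}.

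\begin{lemma}\label{lem:geometry}\hfill
\begin{enumerate}
\item[(a)] If the array is regular and $k<\infty$, then $\eta_k\ge c$ on $\Sph$.
\item[(b)] If the array is not ambiguous, then $\Sigma$ is finite, and there are positive integers $N$ and $\theta$ such that for all $x\in\Sph$ and $v\in\R^3$,
\[
|h(x,v)|+|f(x,v)|\ge c|v|,\qquad \eta_N(x)\ge c\,\dist(x,\Sigma)^\theta .
\]
\end{enumerate}
\end{lemma}

Let $\mathcal Z_j$ be the set of pairs of lines $(\R u(0),\R v(0))$ that arise from two analytic motions with $u(0),v(0)\ne0$ whose readings differ by $O(t^j)$. This set is semialgebraic, since the condition involves only finitely many Taylor coefficients.

\begin{lemma}\label{lem:generic}
Almost every array of nine sensors is regular and has $\dim\mathcal Z_1\le1$, $\mathcal Z_2$ finite, and $\mathcal Z_3$ empty.
\end{lemma}

The central estimate is the following.

\begin{proposition}\label{prop:stability}
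Suppose that the array is not ambiguous. There is $\kappa\ge1$ with the following property. If two motions on a closed interval $J$ of length one satisfy $|w|,|w'|,|\hat w|,|\hat w'|\le\Lambda$, and their readings differ by at most $\eps$, then
\[
\Bigl(\max_J|w-\hat w|\Bigr)\Bigl(\max_J|w+\hat w|\Bigr)^\kappa\le C\eps ,
\]
where $C$ depends only on the array and $\Lambda$. If the array is regular and $k<\infty$, one can take $\kappa=2k+1$.
\end{proposition}

\begin{proof}
Let $U=\max_J|u|$ and $V=\max_J|v|$, which we may assume to be positive. Put $\delta=\eps/U$. We must show that $\delta\ge cV^\kappa$. We use repeatedly that $V\le2\Lambda$ and $|v'|\le2\Lambda$. In particular, we may assume $\delta\le c_0V$ for a constant $c_0$ as small as we wish.
\begin{enumerate}
\item By \eqref{eq:normal}, $u'=q(u,v)+O(\eps)$ and $h(u,v)=O(\eps)$. Gronwall's inequality gives $U\le C(|u(t)|+\eps)$ for each $t\in J$. Since $\delta$ is small, $|u|\ge cU$ on $J$. Therefore $x=u/|u|$ satisfies
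\begin{equation}\label{eq:approx}
x'=f(x,v)+O(\delta),\qquad h(x,v)=O(\delta),\qquad |x'|\le CV .
\end{equation}

\item Fix $N\geq0$. Let $t_0\in J$ satisfy $|v(t_0)|\ge V/2$, and put $x_0=x(t_0)$ and $\eta=\eta_N(x_0)$. We claim that
\begin{equation}\label{eq:claim}
\delta\ge c\,\eta^{N+2}V^{2N+1}.
\end{equation}
To prove this we may assume that $\eta>0$ and that $\delta\le c_1\eta V$, with $c_1$ small. Take a pair of rows that attains the maximum in $\eta_N(x_0)$. Let $J'\subset J$ be an interval of length $c_2\eta V$ with $t_0$ as an endpoint. If $c_2$ is small, then $|v|\ge V/4$ and $|\nu(x)|\ge\eta/2$ on $J'$.

On $J'$ write $v=\sigma\nu(x)+v_\perp$, with $v_\perp$ orthogonal to $\nu(x)$. The two chosen rows form a bounded matrix whose two singular values have product $|\nu(x)|$. Hence \eqref{eq:approx} gives $|v_\perp|\le C\delta/\eta$. It follows that
\begin{equation}\label{eq:track}
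cV\le|\sigma|\le \frac{CV}{\eta},\qquad x'=\sigma Y(x)+O(\delta/\eta),\qquad |G(x)|\le\frac{C\delta}{\eta V}.
\end{equation}

\item Put $s(t)=\int_{t_0}^t\sigma$. The function $\sigma$ is continuous and does not vanish. So $s(J')$ is an interval with endpoint $0$ and length at least $c\eta V^2$. Since $\int_{J'}|\sigma|\le C$, Gronwall's inequality and \eqref{eq:track} give $|x(t)-\Phi_{s(t)}x_0|\le C\delta/\eta$. Therefore
\begin{equation}\label{eq:Gsmall}
|G(\Phi_sx_0)|\le\frac{C\delta}{\eta V}\qquad\text{for all }s\in s(J').
\end{equation}
Consider the subinterval of $s(J')$ with endpoint $0$ and length $\lambda=c_3\eta V^2\le1$. The Taylor coefficients of $s\mapsto G(\Phi_sx_0)$ are $Y^nG(x_0)/n!$. All norms on the polynomials of degree at most $N$ are equivalent, so the maximum of $|G(\Phi_sx_0)|$ on this subinterval is at least
\[
c\sum_{n=0}^N\lambda^n|Y^nG(x_0)|-C\lambda^{N+1}\ \ge\ \lambda^N(c\eta-C\lambda).
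\]
For small $c_3$ this is at least $c\,\eta^{N+1}V^{2N}$. Comparison with \eqref{eq:Gsmall} proves \eqref{eq:claim}.

\item Let $t_1$ be a time with $|v(t_1)|=V$. If the array is regular and $k<\infty$, apply \eqref{eq:claim} with $N=k$ and $t_0=t_1$. Lemma~\ref{lem:geometry}(a) gives $\delta\ge cV^{2k+1}$.

\item In general, take $N$ and $\theta$ from Lemma~\ref{lem:geometry}(b). By that lemma and \eqref{eq:approx}, the vector $f_1=f(x(t_1),v(t_1))$ has length at least $cV$. Take an interval in $J$ of length $c_4V$ with endpoint $t_1$. If $c_0$ and $c_4$ are small, then on this interval $|v|\ge V/2$ and
\[
|x'-f_1|\le C(c_4V+\delta)\le|f_1|/2 .
\]
So $x$ traces there a connected set of diameter at least $cV^2$. A connected set covered by $n$ balls of radius $\varrho$ has diameter at most $2n\varrho$. As $\Sigma$ is finite, the interval contains a time $t_0$ with $\dist(x(t_0),\Sigma)\ge cV^2$. At that time $\eta\ge cV^{2\theta}$, and \eqref{eq:claim} gives the result with $\kappa=2N+1+2\theta(N+2)$.\qedhere
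\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

\begin{proof}
Steps 1 and 2 prove (ii). Steps 3--5 prove the lower bounds.
\begin{enumerate}
\item The true angular velocity satisfies \eqref{eq:ode} up to $O(\eps)$, and $h(w,w)=y_3+O(\eps)$. For small $\eps$, Gronwall's inequality shows that the solution of \eqref{eq:ode} with value $w(T)$ at time $T$ exists on $[T-1,T]$ and stays within $C\eps$ of $w$. It therefore competes in Definition~\ref{def:window}, and its residual is at most $C\eps$. Since $|y_2|\le C$, all competitors have $|\hat w'|\le C$. They form a compact set by the Arzel\`a--Ascoli theorem, so a minimizer exists. By \eqref{eq:normal}, its readings are within $C\eps$ of the true readings.

\item Proposition~\ref{prop:stability} now gives $UV^\kappa\le C\eps$, where $U$ and $V$ are the maxima of $|u|$ and $|v|$ on $[T-1,T]$. As $U\le3$,
\[
UV\le C\eps^{1/\kappa},\qquad \min(U,V)\le C\eps^{1/(\kappa+1)} .
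\]
By \eqref{eq:diff} and \eqref{eq:normal}, $|F-\hat F|\le C(\eps+UV)$. This proves the first two bounds in \eqref{eq:upper}. Next, $w=(u+v)/2$ and $|u'|\le C(V+\eps)$, so $\Omega\le C(V+\eps)$. Hence $U\Omega^\kappa\le C\eps$, which is the third bound.

\item Let $(b_*,u_*,v_*)$ describe two analytic motions near $s=0$. Let $\Xi(s)$ be the difference \eqref{eq:diff} of their fields, and assume $\Xi(0)\ne0$. We build from them two admissible motions that first separate slowly, and then follow a rescaled copy of the given pair.

Fix a smooth non-decreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'(1/2)>0$. Fix a small $\gamma>0$. For parameters $0<U\le\gamma$ and $0<V\le1$, set
\[
s(t)=\gamma V^2\chi\Bigl(\frac12+\frac{t-T}{V}\Bigr),\qquad
u=U\chi\Bigl(\frac{t}{T-1}\Bigr)u_*(s),\qquad v=s'v_*(s),\qquad b=Us'b_*(s).
\]
The functions $u,u',v,v'$ are $O(\gamma)$, and $u(0)=v(0)=0$. So $(b,u,v)$ defines two admissible motions. For $t\le T-1$ we have $b=v=0$ and $|F-\hat F|\le CU/T$. For $t\ge T-1$, bilinearity gives
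\[
F-\hat F=Us'\,\Xi(s).
\]
Thus the readings differ at all times by at most
\begin{equation}\label{eq:gap}
C\Bigl(\frac UT+UV\max_{0\le s\le\gamma V^2}|L\Xi(s)|\Bigr),
\end{equation}
while $|F(T)-\hat F(T)|\ge cUV$. If $u_*(0),v_*(0)\ne0$, then also $|u(T)|\ge cU$ and $|v(T)|\ge cV$.

When \eqref{eq:gap} is at most $\eps$, the two motions share an $\eps$-record. Every estimator then errs, on one of them, by at least half their separation. So $E\ge cUV$, and $E_\pm\ge c\min(U,V)$ if $u_*(0),v_*(0)\neq0$.

\item For (iii), choose a pair with $u_*(0),v_*(0)\ne0$ and $L\Xi(s)=O(s^j)$. Then $\Xi(0)\neq0$, and \eqref{eq:gap} is at most $C(U\eps+UV^{2j+1})$. Take $V=\eps^{1/(2j+1)}$ and $U=c$ for the first bound. Take $V=\eps^{1/(2j+2)}$ and $U=cV$ for the second.

\item For (i), choose a pair with $L\Xi\equiv0$ and $\Xi(0)\neq0$. Taking $V=1$ and $U=c\min(1,\eps T)$ gives the bound on $E$.

Suppose that the pair can be chosen with $u_*(0),v_*(0)\ne0$. Then $v(T-1)=0$, $|v(T)|\ge c$ and $|u|\le CU$. After decreasing the constant in $U$, both motions have $\Omega\ge c$, and the second assertion follows. This covers all feasible arrays.

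Otherwise, $L(b,\sk z)=0$ for some $(b,z)\ne0$. If $z=0$, all sensing directions are orthogonal to $b$, and Example~2 in \S\ref{sec:examples} provides a pair with $u_*,v_*\ne0$. If $z\ne0$, the motions $\pm(\psi'b,\psi z)$ with $\psi(t)=\gamma\chi(t-T+1)$ have identical readings, and they prove the assertion directly.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

\begin{proof}
Part (iv) is proved in \S\ref{sec:design}. We treat (i)--(iii) in order.
\begin{enumerate}
\item Let $m\le8$. We may assume that the array is feasible. Then $H$ has just two rows, so $G\equiv0$ and $\eta_N\equiv0$ for all $N$. By Lemma~\ref{lem:geometry}(b), the array is ambiguous.

\item Let $m\le10$. The kernel of $h:\mathcal S_3\to\R^{m-6}$ has dimension at least two. The middle eigenvalue is a continuous odd function on the unit sphere of this kernel, so it vanishes at some $M\ne0$. Then $M=\xi_1\xi_1^\Tsf-\xi_2\xi_2^\Tsf=u_0\odot v_0$, where $u_0=\xi_1-\xi_2$ and $v_0=\xi_1+\xi_2$ are nonzero. The triple $b=p(u_0,v_0)$, $u=u_0+t\,q(u_0,v_0)$, $v=v_0$ shows that $k\ge1$.

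\item Fix nine sensors as in Lemma~\ref{lem:generic}, and let $p$, $q$ and $\mathcal Z_j$ refer to them. They form a regular array with $k\le2$. Adding sensors shrinks $\ker L$ and so preserves regularity.

Suppose that the enlarged array has $k\ge j$, where $j\in\{1,2\}$. Then every added sensor annihilates the nonzero field difference
\[
\bigl(p(u,v),\ \sk q(u,v)+S(u,v)\bigr)
\]
for one and the same $(\R u,\R v)\in\mathcal Z_j$. The sensors that annihilate a given nonzero element of $\R^3\times\mathcal M_3$ form an algebraic subset of $\R^6$ of dimension at most five. Since $\mathcal Z_2$ is finite, almost every tenth sensor gives $k\le1$. Since $\dim\mathcal Z_1\le1$, the pairs of a tenth and an eleventh sensor that give $k\ge1$ form a set of dimension at most $1+5+5<12$. Fubini's theorem and part (ii) complete the proof.\qedhere
\end{enumerate}
\end{proof}

\section{Algorithm and examples}\label{sec:algo}

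\subsection{Algorithm}

A solution of \eqref{eq:ode} is determined by its final value. The window estimate is therefore found by a global minimization over three real variables. It requires neither the initial state nor the value of $\eps$, and it does not differentiate the data.

\begin{algo}[Window estimate]\label{algo}
\emph{Input:} an array that is not ambiguous, and a record $y$ on $[T-1,T]$. \emph{Output:} estimates of $w(T)$ and $F(T)$.
\begin{enumerate}
\item Compute $(y_1,y_2,y_3)=\Pi y$.
\item For $|\xi|\le2$, let $w_\xi$ solve \eqref{eq:ode} backward from $w_\xi(T)=\xi$. Set $R(\xi)=\max|h(w_\xi,w_\xi)-y_3|$ if $|w_\xi|\le2$ on the whole window, and $R(\xi)=\infty$ otherwise.
\item Find a minimizer $\xi$ of $R$.
\item Return $\xi$ and $\bigl(y_1(T)+p(\xi,\xi),\ \sk(y_2(T)+q(\xi,\xi))+S(\xi,\xi)\bigr)$.
\end{enumerate}
\end{algo}

The proof of Theorem~\ref{thm:dichotomy} shows that any $\xi$ with $R(\xi)=O(\eps)$ serves equally well.

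\subsection{Basic examples}\label{sec:examples}

\paragraph{Example 1.}
Suppose that each sensor either is at the origin, or lies on a coordinate axis and is perpendicular to it. This includes the 3-2-2-2 array, and the cube of~\cite{Chen} with or without a central triad. Such an array annihilates $(0,X)$ for every diagonal $X$. It cannot distinguish steady rotation about $e_1$ from rest, so it drifts.

\paragraph{Example 2.}
Let $a=\hat a=0$, $w=(\cos t,\pm\sin t,1)$ and $\hat w=(-\cos t,\mp\sin t,1)$. Then $v=2e_3$ and $u'=\pm e_3\times u$, so
\[
S(u,v)=ue_3^\Tsf+e_3u^\Tsf,\qquad \sk u'=\pm(ue_3^\Tsf-e_3u^\Tsf).
\]
With the upper signs, $F-\hat F=(0,2ue_3^\Tsf)$, which no sensor located in the plane $e_3^\perp$ detects. With the lower signs, $F-\hat F=(0,2e_3u^\Tsf)$, which no sensor directed along that plane detects. Hence every array with coplanar positions, or with coplanar directions, drifts, however many sensors it has. In particular, three triaxial accelerometers always drift.

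\paragraph{Example 3.}
Four triaxial accelerometers at non-coplanar points, as in~\cite{Wan25}, have $\ker L=0$. This array is regular with $k=0$. Its optimal long-time error for $\pm w$ has order $\eps^{1/2}$, and almost every array of eleven single-axis sensors achieves the same order.

\section{An application in array design}\label{sec:design}

We now prove Theorem~\ref{thm:count}(iv). In physical terms, each outer sensor of the 3-2-2-2 array is to be tilted outward along its arm, by a common angle between $0$ and $\arctan(1/2)\approx26.6^\circ$.

\subsection{The equations of the tilted array}

The sensors at the origin give $a$. Subtract its contribution from the other readings. For a cyclic permutation $(i,j,l)$ of $(1,2,3)$, take half the difference, and the sum, of the readings of the sensors $(i,j)$ and $(j,i)$. The results are $w_l'-q_l(w,w)$ and $h_l(w,w)$, where
\[
q_l(w,w)=\tfrac\mu2(w_j^2-w_i^2),\qquad h_l(w,w)=2w_iw_j-\mu(|w|^2+w_l^2).
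\]
So $\mathcal T_\mu$ is feasible. Put $\rho=e^{2\pi\iu/3}$ and write $w_l=w_0+\re(\zeta\rho^l)$, with $w_0\in\R$ and $\zeta\in\mathbb C$. Then $|w|^2=3w_0^2+\frac32|\zeta|^2$, and
\[
w_l^2=w_0^2+\tfrac12|\zeta|^2+\re\bigl((2w_0\zeta+\tfrac12\bar\zeta^2)\rho^l\bigr),\qquad
2w_iw_j=2w_0^2-\tfrac12|\zeta|^2+\re\bigl((\bar\zeta^2-2w_0\zeta)\rho^l\bigr).
\]
Hence
\[
h_l=(2-4\mu)w_0^2-(\tfrac12+2\mu)|\zeta|^2+\re\Bigl(\bigl((1-\tfrac\mu2)\bar\zeta^2-2(1+\mu)w_0\zeta\bigr)\rho^l\Bigr).
\]
Substitute $w_0=-\frac{2-\mu}{2(1+\mu)}z$, and use $(z,\zeta)\in\R\times\mathbb C$ as coordinates on $\R^3$. After an invertible linear change of its components, $h$ becomes
\[
\bigl(|\zeta|^2-Az^2,\ 2z\zeta+\bar\zeta^2\bigr),\qquad A=\frac{(1-2\mu)(2-\mu)^2}{(1+4\mu)(1+\mu)^2}.
\]
For $0<\mu<1/2$ we have $0<A<4$.

Since $\rho^j-\rho^i=-\iu\sqrt3\,\rho^l$, the coordinates of $q(w,w)$ are $\bigl(0,-\iu\frac{\sqrt3\mu}{2}(2w_0\zeta+\frac12\bar\zeta^2)\bigr)$. Modulo the components of $h$, this equals $(0,\iu B\bar\zeta^2)$ with $B=-\frac{3\sqrt3\mu}{4(1+\mu)}\ne0$. Now polarize, with $u=(z,\zeta)$ and $v=(\tilde z,\tilde\zeta)$. The equation $h(u,v)=0$ reads
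\begin{equation}\label{eq:htilt}
\re(\bar\zeta\tilde\zeta)=Az\tilde z,\qquad z\tilde\zeta+\tilde z\zeta+\overline{\zeta\tilde\zeta}=0,
\end{equation}
and whenever it holds, $q(u,v)=\bigl(0,\iu B\,\overline{\zeta\tilde\zeta}\bigr)$.

\subsection{Regularity and contact order}

Let $u,v\ne0$ satisfy \eqref{eq:htilt}.
\begin{enumerate}
\item We have $\zeta\ne0$, since otherwise \eqref{eq:htilt} forces $v=0$. Scale $u$ so that $|\zeta|=1$. Write $\zeta^3=e^{\iu\phi}$ and $\tilde\zeta=(\alpha+\iu\beta)\zeta$. Multiplying the complex equation by $\bar\zeta$ turns \eqref{eq:htilt} into
\begin{equation}\label{eq:three}
(z+\cos\phi)\alpha-\beta\sin\phi+\tilde z=0,\qquad
(z-\cos\phi)\beta-\alpha\sin\phi=0,\qquad
\alpha-Az\tilde z=0 .
\end{equation}

\item We claim that $\beta\ne0$. Suppose that $\beta=0$. Then $\alpha\ne0$, for otherwise $v=0$. So $\sin\phi=0$, and the first and third equations give $1+Az(z\pm1)=0$. This is impossible, because $z(z\pm1)\ge-1/4$ and $0<A<4$. Thus $\ker H(u)$ meets the plane $\beta=0$ only at the origin. It has dimension at most one, and the array is regular.

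\item The determinant of \eqref{eq:three}, in the unknowns $(\alpha,\beta,\tilde z)$, is $-(z-\cos\phi)-Az(z^2-1)$. By homogeneity, $\det H(u)$ is a nonzero constant multiple of
\[
\Delta(u)=Az^3+(1-A)z|\zeta|^2-\re\zeta^3 .
\]
Put $\dot\zeta=\iu\,\overline{\zeta\tilde\zeta}=\iu\bar\zeta^2(\alpha-\iu\beta)$. Then $\re(\zeta^2\dot\zeta)=\beta$, and $\re(\bar\zeta\dot\zeta)=\alpha\sin\phi+\beta\cos\phi=z\beta$ by \eqref{eq:three}. So the derivative of $\Delta$ at $u$ in the direction $q(u,v)$ is
\begin{equation}\label{eq:transversal}
B\beta\bigl(2(1-A)z^2-3\bigr).
\end{equation}
The last factor is negative. This is clear if $A\ge1$. If $A<1$, then $\Delta(u)=0$ gives $|Az^3+(1-A)z|\le1$, so $|z|\le1$. Hence \eqref{eq:transversal} is nonzero.

\item Suppose that $k\ge2$. Then there is an analytic pair with $u(0),v(0)\ne0$, $u'(0)=q(u(0),v(0))$ and $H(u)v=O(t^2)$. Multiplying by the adjugate of $H(u)$ gives $\Delta(u(t))=O(t^2)$, which contradicts Step~3. So $k\le1$, and $k=1$ by Theorem~\ref{thm:count}(ii).\qed
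\end{enumerate}

\section{Concluding remarks}\label{sec:remarks}

We have shown that nine is the least number of single-axis accelerometers in a drift-free array, and we have found the optimal error exponents for each larger number.
\begin{enumerate}
\item By \eqref{eq:normal}, the readings at one instant determine the field exactly when the array is feasible and $k=0$. The least number of sensors for this is therefore eleven. Nine or ten sensors succeed only by using the history of the data.

\item The sign of $w$ cannot be guaranteed without a quantity such as $\Omega$. For any array, the slow spin-ups $w=\pm c\,\chi(t/T)e_1$ with $a=0$ have readings that differ by $O(1/T)$. A time-uniform error bound over all admissible motions, for the $\sqrt{\rm AO}$-algorithm or any other, can hold only up to sign.

\item If only $\pm w$ is wanted, an infeasible array of eight sensors suffices. Take a triad at the origin and five sensors with $d_\ell=r_\ell$ on distinct generators of the cone $r^\Tsf\mathrm{diag}(1,1,-1)r=0$. Equal readings force $u\odot v$ to be a multiple of $\mathrm{diag}(1,1,-3)$, and hence zero. This array cannot distinguish any history $w(\cdot)$ from $-w(\cdot)$, in agreement with Theorem~\ref{thm:dichotomy}(i).

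\item Our model allows arbitrary translation and bounded deterministic errors. We have not optimized the constants, for instance over the tilt $\mu$, or tested $\mathcal T_\mu$ experimentally. The sharp exponents for non-regular arrays, and for random measurement errors, remain to be determined.
\end{enumerate}

\appendix
\section{Proofs of preliminary results}\label{sec:appendix}

We use basic facts on the dimension of semialgebraic sets~\cite{BCR}. We also use the \L ojasiewicz inequality~\cite[Corollary 2.6.7]{BCR}: if $g_1$ and $g_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $g_2$ vanishes wherever $g_1$ does, then $|g_1|\ge c|g_2|^\theta$ for some $c>0$ and some positive integer $\theta$.

\subsection{Proof of Lemma~\ref{lem:geometry}}

\begin{proof}\hfill
\begin{enumerate}
\item Let $x(t)\in\Sph$ and $v(t)\ne0$ be analytic, with $x'=f(x,v)$. Then $u=\exp\bigl(\int_0^t\ip{x,q(x,v)}\bigr)x$ solves $u'=q(u,v)$. With $b=p(u,v)$ we obtain two analytic motions that have $w\ne\pm\hat w$ and different fields. Their readings differ by $\Pi^{-1}(0,0,|u|\,h(x,v))$. So $h(x,v)=O(t^j)$ implies $k\ge j$, and $h(x,v)\equiv0$ implies that the array is ambiguous.

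In particular, if $\nu(x_0)\ne0$, this applies near $t=0$ to $x=\Phi_tx_0$ and $v=\nu(x)$. For this choice $h(x,v)=G(\Phi_tx_0)$.

\item To prove (a), let $x_0\in\Sph$. By regularity, some pair of rows has $\nu(x_0)\ne0$. If $Y^nG(x_0)=0$ for all $n\le k$, then Step~1 shows that the contact order is at least $k+1$, a contradiction. So $\eta_k>0$ on $\Sph$, and (a) follows by compactness.

\item Now assume that the array is not ambiguous. Step~1, applied to constant functions, shows that $h(x,v)$ and $f(x,v)$ cannot both vanish when $v\ne0$. Compactness and linearity in $v$ give the first inequality of (b).

\item For $x\in\Sigma$, the space $\ker H(x)$ has dimension at least two. By Step~3, $f(x,\cdot)$ maps it injectively, and hence bijectively, to the tangent plane of $\Sph$ at $x$. If the algebraic set $\Sigma$ were infinite, it would contain an analytic arc $x(t)$ with $x'\ne0$. The linear system $H(x)v=0$, $f(x,v)=x'$ would have a unique solution $v(t)\ne0$. This solution is analytic, since the system has analytic coefficients and full column rank. By Step~1 the array would be ambiguous. So $\Sigma$ is finite.

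\item For each pair of rows, the components of $G,YG,\dots,Y^NG$ generate an increasing sequence of ideals of $\R[x_1,x_2,x_3]$. By Hilbert's basis theorem, there is $N\geq1$ beyond which all these sequences are constant. Let $x_0\in\Sph\setminus\Sigma$, and choose a pair with $\nu(x_0)\ne0$. If $Y^nG(x_0)=0$ for $n\le N$, then the same holds for all $n$. The analytic function $G(\Phi_tx_0)$ then vanishes identically, and the array is ambiguous by Step~1. Hence $\eta_N>0$ off $\Sigma$. The \L ojasiewicz inequality gives the second inequality of (b).\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:generic}}

\begin{proof}
We first treat $h$ and $q$ as arbitrary linear maps $\mathcal S_3\to\R^3$. Step~5 transfers the conclusion to physical arrays.
\begin{enumerate}
\item Almost every $h$ has the following three properties.
\begin{enumerate}
\item $\rank H(u)\ge2$ for all $u\ne0$. A failure means that $h(u,\cdot)$ vanishes on a plane. This imposes six independent linear conditions on $h$, while the line $\R u$ and the plane depend on four parameters.
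\item $h(u,u)\ne0$ for all $u\ne0$. A failure imposes three conditions, with two parameters.
\item For every $\lambda\in\R^3\setminus\{0\}$, the symmetric form $\ip{\lambda,h(\cdot,\cdot)}$ has rank at least two. The forms of rank at most one have codimension three, while $\R\lambda$ depends on two parameters.
\end{enumerate}

\item Fix such an $h$ and put $\Delta(u)=\det H(u)$. At a zero $u\ne0$ of $\Delta$, the adjugate of $H(u)$ is $v\lambda^\Tsf$, where $v$ and $\lambda$ span the right and left kernels. So $d\Delta_u(x)=\ip{\lambda,h(x,v)}$. If this vanished for all $x$, both $u$ and $v$ would lie in the kernel of the form $\ip{\lambda,h}$. They are independent by (b), which contradicts (c).

Thus $\Delta=0$ is a smooth compact curve in the real projective plane, and $\dim\mathcal Z_1\le1$. Cover the curve by finitely many analytic parametrizations $\bar u(\vartheta)$, with $\bar u$ and $\bar u_\vartheta$ independent. Let $\bar v(\vartheta)$ be an analytic vector spanning $\ker H(\bar u)$. Put
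\[
M=\bar u\odot\bar v,\qquad n=\nabla\Delta(\bar u),\qquad g=\ip{n,q(M)} .
\]

\item The matrices $M$ and $M_\vartheta$ are independent. Indeed, as bilinear forms on $\bar u^\perp$, the first vanishes, while the second is the symmetric product of the nonzero projections of $\bar u_\vartheta$ and $\bar v$. So, for fixed $\vartheta$, the vectors $q(M)$ and $q(M_\vartheta)$ can be prescribed independently. Each of the two conditions
\[
q(M)\in\R\bar u,\qquad\qquad g=g_\vartheta=0
\]
therefore defines a subspace of codimension two in the space of maps $q$. Since $\vartheta$ is a single parameter, for almost every $q$ neither condition holds at any $\vartheta$. Fix such a $q$. The zeros of $g$ on the curve are then simple, and so finite in number.

\item Let $j\ge2$, and consider an analytic pair with $u(0),v(0)\ne0$ such that $u'=q(u,v)+O(t^j)$ and $H(u)v=O(t^j)$. Then $\Delta(u(t))=O(t^j)$. By smoothness of the curve and property (a), there are analytic functions $\alpha,\beta,\vartheta$ of $t$, with $\alpha(0)\beta(0)\ne0$, such that
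\[
u=\alpha\,\bar u(\vartheta)+O(t^j),\qquad v=\beta\,\bar v(\vartheta)+O(t^j).
\]
Differentiating the first relation gives
\[
\alpha'\bar u+\alpha\vartheta'\bar u_\vartheta=\alpha\beta\,q(M)+O(t^{j-1}).
\]
Since $q(M)\notin\R\bar u$, we have $\vartheta'(0)\ne0$. The vector $n$ is orthogonal to $\bar u$ and $\bar u_\vartheta$, so $g(\vartheta(t))=O(t^{j-1})$. Thus $g$ has a zero of order at least $j-1$ at $\vartheta(0)$. By Step~3, $\mathcal Z_2$ is finite and $\mathcal Z_3$ is empty.

\item The conclusions of the lemma are semialgebraic conditions on the three-dimensional subspace $\ker L$ of $\R^3\times\mathcal M_3$. Almost every such subspace projects injectively to $\mathcal S_3$ under $(b,X)\mapsto(X+X^\Tsf)/2$. It is then a graph
\[
\bigl\{\bigl(p(M),\ \sk q(M)+M-(\operatorname{tr}M)I\bigr):\ M\in\mathcal S_3,\ h(M)=0\bigr\}.
\]
The map from triples $(p,q,h)$, with $h$ surjective, to such graphs is a surjective submersion. By Steps 1--4 and Fubini's theorem, the exceptional subspaces form a null set in the Grassmannian.

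It remains to show that the rational map from arrays to their kernels is a submersion almost everywhere. It suffices to check this at one array. The differential is onto if, for each $\ell$, the variations of the functional $\ip{d_\ell,b+Xr_\ell}$ with respect to $(r_\ell,d_\ell)$ span the dual of $\ker L$. Equivalently, for each $\ell$, the only $(b,X)\in\ker L$ with $b+Xr_\ell=0$ and $X^\Tsf d_\ell=0$ must be zero.

Take $\mathcal T_\mu$ with $0<\mu<1/2$. Its kernel consists of the pairs $(0,X)$ with $Xe_i=t_in_i$, where $t_i\in\R$ and $n_i=e_i-\mu(e_j+e_l)$ for $\{i,j,l\}=\{1,2,3\}$. For a sensor at the origin, $X^\Tsf d=0$ forces $X=0$, because no $n_i$ has a zero entry. For the sensor at $e_i$ with $d=e_j+\mu e_i$, the condition $Xe_i=0$ gives $t_i=0$. Then $X^\Tsf d=0$ gives $t_j=t_l=0$, because $\ip{n_j,d}=1-\mu^2$ and $\ip{n_l,d}=-\mu(1+\mu)$ are nonzero.\qedhere
\end{enumerate}
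\end{proof}

\end{document}
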